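# Sharp Sensor Redundancy Bounds for Safety of Linear Systems under Severe Sensor Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the safety of noise-free discrete-time linear systems when an omniscient attacker controls a fixed set of $s$ sensors. The offline guarantee of Tan, Ong, Tabuada, and Ames covers polyhedral safe sets and requires every safety-relevant direction to be seen by more than $2s$ sensors. We show that the required redundancy is governed by the *capacity* $\kappa$ of the safe set: the number of initial states that one input sequence can always serve at once. Consider any closed safe set with $\kappa\ge1$, and let $g$ be the largest geometric multiplicity of an eigenvalue of the state matrix $A$. If $g=1$, then $2s$ can be replaced by $s+\lfloor s/\kappa\rfloor$. For any $g$, almost every choice of $s+\lceil s/\kappa\rceil+g$ sensors suffices. If $A$ is invertible and $\kappa$ is finite, no choice of $s+\lfloor s/\kappa\rfloor$ sensors suffices. For polyhedra defined by a control barrier function, we compute $\kappa$ and show that every positive value occurs. For these sets and invertible $A$, we also give a necessary and sufficient safety test with no observability assumption. A further result treats controllable systems among sparse obstacles.

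## I. Introduction

Cyber-physical systems act on what their sensors report, so an adversary who falsifies measurements can cause physical harm. The spoofing of anti-lock brakes in [2] is a well-known example.

We consider an attacker who may alter at most $s$ of the $p$ sensors in an arbitrary way. The state can then be reconstructed uniquely if and only if the system is $2s$-sparse observable [3], [4], a minimum-distance condition in the sense of coding theory [5]. The same factor of two is needed for bounded estimation error under noise [6].

Does *safety* also need this factor of two? Using control barrier functions (CBFs) [7], [8], Tan, Ong, Tabuada, and Ames [1, Theorem 1] showed that a polyhedron can be made invariant and attractive without reconstructing the whole state. Their theorem assumes $s$-sparse observability, $p>2s$, and that states hidden by deleting $2s$ sensors never affect the constraints. Later work reduces the online computation [9] and treats flight control [10] and nonlinear systems [11]. For a restricted class of runtime monitors, a similar $2s$-condition is necessary and sufficient [12]. To our knowledge, the number of sensors needed by an unrestricted controller has not been determined.

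The conditions in [1, Theorem 1] and [12] make the safety-relevant part of the state unique. However, a controller only needs a list of candidates short enough for one input to serve them all. This turns the question into one of list decoding. Our contributions are as follows.

1. For closed safe sets of capacity $\kappa\ge1$, we replace $2s$ by $s+\lfloor s/\kappa\rfloor$ under an alignment condition that always holds when $g=1$. For invertible $A$ and finite $\kappa$, we determine the minimum number of sensors exactly when $g=1$, and to within $g$ in general (Theorem 1 and Corollary 1).
2. For polyhedra defined by a CBF, we compute $\kappa$. For invertible $A$, we replace the other hypotheses of [1, Theorem 1] by a necessary and sufficient test (Theorem 2).
3. For controllable systems with aligned sensors, we give a tolerable number of attacks in terms of the density of the unsafe set (Theorem 3).

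Several tools are borrowed. The lower bound splits the sensors as in the generalized Singleton bound [13]. The upper bounds use a partition induction in the spirit of Chen and Zhang [14] and, for generic sensors, a theorem of Brakensiek, Gopi, and Makam [15]. The use of Farkas' lemma for output-feedback invariance follows Dórea [16]. Theorem 3 uses the induction behind the Lovász local lemma [17], [18].

**Notation:** We write $[p]=\{1,\dots,p\}$, and $\|x\|_{\mathcal C}$ for the distance from $x$ to $\mathcal C$. The $i$th row of a matrix $H$ is $H_i$, and $H_T$ consists of the rows indexed by $T$. Vector inequalities are entrywise. We set $s/\infty=0$.

## II. Problem Formulation

Consider the system
$$
x(\tau+1)=Ax(\tau)+Bu(\tau),\qquad y(\tau)=Cx(\tau)+e(\tau),\tag{1}
$$
with state $x\in\mathbb R^n$, unconstrained input $u\in\mathbb R^m$, measurement $y\in\mathbb R^p$, and attack signal $e$. The safe set $\mathcal C$ is a nonempty, closed, proper subset of $\mathbb R^n$. The data at time $t$ are $\mathcal D_t=(u(0),\dots,u(t-1),y(0),\dots,y(t))$. Let $g$ be the largest geometric multiplicity of a complex eigenvalue of $A$.

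**Assumption 1.** Outside a fixed, unknown set of at most $s$ sensors, where $s\ge1$, we have $e_i\equiv0$. The attacker knows the state, the model, and the controller, and chooses the remaining entries freely.

We say that a trajectory $\xi(0),\xi(1),\dots$ *respects* $\mathcal C$ if
$$
\big[\xi(0)\in\mathcal C\implies \xi(\tau)\in\mathcal C\ \ \forall\tau\big]\quad\text{and}\quad\|\xi(\tau)\|_{\mathcal C}\to0.
$$

**Definition 1 (Security).** System (1) is *$s$-secure* if there are maps $\pi_t$, $t\ge n-1$, such that under $u(t)=\pi_t(\mathcal D_t)$ the trajectory $x(n-1),x(n),\dots$ respects $\mathcal C$. This must hold for every $x(0)$, all earlier inputs $u(0),\dots,u(n-2)$, and every attack satisfying Assumption 1.

This is the guarantee established in [1, Theorem 1], where the controller also takes over at time $n-1$.

**Definition 2 (Capacity).** A set $\mathcal Z\subseteq\mathbb R^n$ is *jointly safe* if, under one common input sequence, the trajectory from every point of $\mathcal Z$ respects $\mathcal C$. The *capacity* $\kappa\in\{0,1,\dots,\infty\}$ is the supremum of the integers $L$ such that every set of at most $L$ points is jointly safe.

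The capacity depends only on $(A,B,\mathcal C)$. The condition $\kappa\ge1$ says that the task is solvable when the state is known.

**Definition 3 (Control barrier function [1], [8]).** The map $h(x)=Hx+q$ is a *CBF* if there is $\gamma\in(0,1)$ such that every $x\in\mathbb R^n$ admits an input $u$ with $h(Ax+Bu)\ge(1-\gamma)h(x)$.

Let $\mathcal N_i=\bigcap_{k=0}^{n-1}\ker(C_iA^k)$ be the unobservable subspace of sensor $i$. It is $A$-invariant. Fix any $A$-invariant subspace $\mathcal W$ with $\mathcal C+\mathcal W=\mathcal C$; the choice $\mathcal W=\{0\}$ is always allowed. Under a common input, states congruent modulo $\mathcal W$ stay at equal distances from $\mathcal C$.

**Definition 4 (Redundancy).** The *weight* of $v$ is $\operatorname{wt}(v)=|\{i:v\notin\mathcal N_i\}|$. The *redundancy* is $d=\min_{v\notin\mathcal W}\operatorname{wt}(v)$.

For $\mathcal C=\{x:h(x)\ge0\}$, take $\mathcal W=\bigcap_{k=0}^{n-1}\ker(HA^k)$. The kernel condition of [1, Theorem 1], together with $p>2s$, is then equivalent to $d>2s$. That theorem therefore reads: *if $h$ is a CBF, the system is $s$-sparse observable, and $d>2s$, then the system is $s$-secure.*

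**Problem 1 (Sensor design).** Given $A,B,\mathcal C$, and $s$, how much sensor redundancy does $s$-security require?

**Problem 2 (Given sensors).** Given also $C$, with $\mathcal C$ defined by a CBF, decide whether the system is $s$-secure.

## III. Plausible States and Safe Control

We first count the states that the attacker can make plausible at the same time. We then compare this count with the capacity, and finally treat polyhedra and sets with obstacles.

### A. Counting plausible states

A state is *plausible* if it is the value of $x(n-1)$ in some run that satisfies Assumption 1 and produces the observed data $\mathcal D_{n-1}$. The next definition abstracts the description of these states in [1, Proposition 1].

**Definition 5 (Confusable sets).** A set $\mathcal Z\subseteq\mathbb R^n$ is *confusable* if there are $w_1,\dots,w_p\in\mathbb R^n$ such that each $z\in\mathcal Z$ lies in all but at most $s$ of the cosets $w_i+\mathcal N_i$. The *list size* $\ell$ is the supremum of the sizes of confusable sets whose points are distinct modulo $\mathcal W$.

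Confusability is preserved by taking subsets, by scaling, and by the maps $\mathcal Z\mapsto A\mathcal Z+Bu$. Moreover,
$$
\{z,z'\}\text{ is confusable}\iff\operatorname{wt}(z-z')\le2s.\tag{2}
$$
Indeed, two confusable points share all but at most $2s$ of the cosets. Conversely, split the sensors that see $z-z'$ into two groups of size at most $s$. Take $w_i=z'$ on one group and $w_i=z$ on all other sensors.

**Lemma 1.** *The following statements hold.*

*(a) The set of plausible states is confusable.*

*(b) If every confusable set is jointly safe, the system is $s$-secure. This is the case if $\ell$ is finite and $\ell\le\kappa$.*

*(c) If $A$ is invertible and the system is $s$-secure, every confusable set is jointly safe.*

*Proof.* (a) If some trajectory under the recorded inputs reproduces the record of sensor $i$, let $w_i$ be its state at time $n-1$. Otherwise choose $w_i$ arbitrarily. A plausible state $z$ ends a trajectory that reproduces all but at most $s$ records. For each reproduced record $i$, the two initial states differ by an element of $\mathcal N_i$. Hence $z-w_i\in A^{n-1}\mathcal N_i\subseteq\mathcal N_i$.

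(b) The plausible set is determined by $\mathcal D_{n-1}$ and contains $x(n-1)$. The controller applies an input sequence that witnesses its joint safety. For the second claim, pick one point of a confusable set from each coset of $\mathcal W$ that it meets. This gives at most $\ell\le\kappa$ points, and an input sequence serving them serves the whole set.

(c) Let $w_1,\dots,w_p$ witness that $\mathcal Z$ is confusable, and let the inputs before time $n-1$ be zero. Let sensor $i$ report $C_i\xi_i(\tau)$, where $\xi_i$ starts at $A^{1-n}w_i$ and is driven by the applied inputs. These reports and the maps $\pi_t$ recursively determine one input sequence.

For $z\in\mathcal Z$, let $x$ be the trajectory from $A^{1-n}z$ under this sequence. Since $A\mathcal N_i=\mathcal N_i$, whenever $z\in w_i+\mathcal N_i$ we have
$$
x(\tau)-\xi_i(\tau)=A^{\tau+1-n}(z-w_i)\in\mathcal N_i\qquad\text{for all }\tau\ge0.
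$$
Thus all but at most $s$ sensors report $x$ truthfully. This is an admissible run with $x(n-1)=z$, so the trajectory from $z$ respects $\mathcal C$. ∎

For a nonempty finite set $\mathcal Z$, let $M_i(\mathcal Z)$ be the largest number of its points in one coset of $\mathcal N_i$. Define
$$
D(\mathcal Z)=\sum_{i=1}^p\big(|\mathcal Z|-M_i(\mathcal Z)\big).
$$
Counting the pairs $(z,i)$ with $z\notin w_i+\mathcal N_i$ gives
$$
D(\mathcal Z)\le s|\mathcal Z|\qquad\text{if }\mathcal Z\text{ is confusable.}\tag{3}
$$

**Lemma 2.** *Partition a finite set $\mathcal Z$ into nonempty blocks $\mathcal Z_1,\dots,\mathcal Z_k$. Let $k_i$ be the largest number of blocks met by one coset of $\mathcal N_i$. Then*
$$
D(\mathcal Z)\ge\sum_{i=1}^p(k-k_i)+\sum_{c=1}^kD(\mathcal Z_c).
$$

*Proof.* Fix $i$ and a coset containing $M_i(\mathcal Z)$ points of $\mathcal Z$. Each block has at least $|\mathcal Z_c|-M_i(\mathcal Z_c)$ points outside this coset. A block that the coset misses has at least one more, since $M_i(\mathcal Z_c)\ge1$. At least $k-k_i$ blocks are missed. Summing over $c$ and $i$ gives the claim. ∎

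Call the sensors *aligned* if there is a basis of $\mathbb C^n$ such that the complexification of each of $\mathcal W,\mathcal N_1,\dots,\mathcal N_p$ is spanned by a subset of the basis.

If $g=1$, every sensor matrix is aligned. Indeed, an invariant subspace is the sum of its intersections with the generalized eigenspaces. Each of these eigenspaces carries a single Jordan chain, and its invariant subspaces are spanned by initial segments of that chain.

**Proposition 1.** *Let $d>s$. Then $\ell\le\binom ps$, and $\ell=1$ if $d>2s$. If the sensors are aligned, then*
$$
\ell=\Big\lfloor\frac d{d-s}\Big\rfloor.\tag{4}
$$

*Proof.* Two points lying in the same $p-s$ cosets differ by a vector of weight at most $s$, which belongs to $\mathcal W$. This proves the first claim. The second follows from (2).

Now let $b_1,\dots,b_n$ be an aligning basis. We prove by induction on $|\mathcal Z|$ that
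$$
D(\mathcal Z)\ge d\,(|\mathcal Z|-1)\tag{5}
$$
whenever the points of $\mathcal Z$ are distinct modulo $\mathcal W$. Singletons are trivial. Otherwise, there is an index $j$ such that $b_j$ lies outside the complexification of $\mathcal W$ and the $j$th coordinate is not constant on $\mathcal Z$. Partition $\mathcal Z$ by this coordinate into $k\ge2$ blocks.

The real or the imaginary part of $b_j$ lies outside $\mathcal W$. Hence $b_j$ lies outside the complexification of $\mathcal N_i$ for at least $d$ sensors. By alignment, the $j$th coordinate vanishes on each such $\mathcal N_i$, so $k_i=1$. Lemma 2 and the induction hypothesis give
$$
D(\mathcal Z)\ge d(k-1)+d\sum_c(|\mathcal Z_c|-1)=d(|\mathcal Z|-1).
$$
Combining (3) and (5) yields $\ell\le d/(d-s)$.

For the reverse inequality, take $v\notin\mathcal W$ of weight $d$ and let $L=\lfloor d/(d-s)\rfloor$. Split the sensors that see $v$ into $L$ groups of size at least $d-s$. Set $w_i=jv$ on group $j$ and $w_i=0$ on all other sensors. Then $\{v,2v,\dots,Lv\}$ is confusable. ∎

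Under eigenvalue observability, [9] bounds the number of candidates in *each* generalized eigenspace by an expression of the form (4), and then searches over their combinations. Proposition 1 gives this bound for the whole state.

To treat arbitrary $A$, we use the following published result.

**Fact 1 ([15, Definitions 1.7 and 1.8, Theorem 1.12]).** *Let $1\le g'<p$ and $k\ge2$. For every $G\in\mathbb C^{p\times g'}$ outside the zero set of some nonzero polynomial, all distinct $\zeta_1,\dots,\zeta_k\in\mathbb C^{g'}$ and all $y\in\mathbb C^p$ satisfy*
$$
\sum_{c=1}^k|\operatorname{supp}(G\zeta_c-y)|>(k-1)(p-g').
$$

In the terminology of [15], the dual of a generic code is generic and hence MDS$(k)$, so the code itself is LD-MDS$(k-1)$.

**Proposition 2.** *Fix $A$ and $p>g$. For almost every $C\in\mathbb R^{p\times n}$, we have $d>p-g$, and $\ell\le L$ for every integer $L\ge1$ with $L(p-g)\ge(L+1)s$.*

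*Proof.* For each eigenvalue $\mu$, let the columns of $V_\mu\in\mathbb C^{n\times g_\mu}$ be a basis of $\ker(A-\mu I)$. The map $C\mapsto CV_\mu$ sends $\mathbb C^{p\times n}$ onto $\mathbb C^{p\times g_\mu}$. Each polynomial in Fact 1 therefore pulls back to a nonzero polynomial in $C$, whose real zeros form a null set. So for almost every real $C$, Fact 1 applies to every $CV_\mu$ and every $k$. Fix such a $C$.

We prove by induction that every finite $\mathcal Z$ with $|\mathcal Z|\ge2$ satisfies
$$
D(\mathcal Z)>(p-g)(|\mathcal Z|-1).\tag{6}
$$
Fix $z_0\in\mathcal Z$. Let $\phi$ be a monic complex polynomial of least degree with $\phi(A)(z-z_0)=0$ for all $z\in\mathcal Z$. It is nonconstant, so we can write $\phi(X)=(X-\mu)f(X)$. The vectors $f(A)(z-z_0)$ lie in $\ker(A-\mu I)$. One of them is zero, and by minimality not all are. They thus take $k\ge2$ distinct values $V_\mu\zeta_1,\dots,V_\mu\zeta_k$. Partition $\mathcal Z$ accordingly.

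If $z-z'\in\mathcal N_i$, then $C_if(A)(z-z')=0$. Hence all blocks met by one coset of $\mathcal N_i$ have the same value of $C_iV_\mu\zeta_c$. Let $y_i$ be this value for a coset meeting $k_i$ blocks. By Fact 1,
$$
\sum_i(k-k_i)\ge\sum_c|\operatorname{supp}(CV_\mu\zeta_c-y)|>(k-1)(p-g).
$$
Each block satisfies $D(\mathcal Z_c)\ge(p-g)(|\mathcal Z_c|-1)$, by induction or because it is a singleton. Lemma 2 now gives (6).

Since $D(\{0,v\})=\operatorname{wt}(v)$, we obtain $d>p-g$. By (3) and (6), a confusable set of $L+1$ points requires $(L+1)s>L(p-g)$. ∎

### B. Offline phase sensor design

We can now state the main result.

**Theorem 1.** *Consider system (1) under Assumption 1, with a closed safe set of capacity $\kappa\ge1$. The system is $s$-secure in each of the following cases:*

*(a) $d>2s$;*

*(b) $d>s$ and $\kappa=\infty$;*

*(c) $d>s+\lfloor s/\kappa\rfloor$ and the sensors are aligned, as they always are when $g=1$;*

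*(d) $p\ge s+\lceil s/\kappa\rceil+g$ and $C$ lies outside a null set that depends only on $A$ and $p$.*

*Conversely, if $A$ is invertible, $\kappa$ is finite, and $p\le s+\lfloor s/\kappa\rfloor$, then the system is not $s$-secure for any $C\in\mathbb R^{p\times n}$.*

*Proof.* For sufficiency, by Lemma 1(b), it is enough to show that $\ell$ is finite and at most $\kappa$. In cases (a) and (b), this follows from Proposition 1. If $\kappa=\infty$, case (c) reduces to (b). So does case (d), because Proposition 2 gives $d>p-g\ge s$.

Let $\kappa$ be finite. In case (c), the integer $d-s$ exceeds $\lfloor s/\kappa\rfloor$, and hence exceeds $s/\kappa$. Thus $(\kappa+1)(d-s)>d$, and (4) gives $\ell\le\kappa$. In case (d), we have $\kappa(p-g)\ge(\kappa+1)s$, so Proposition 2 applies with $L=\kappa$.

For the converse, choose a set $\{z_0,\dots,z_\kappa\}$ that is not jointly safe. The bound on $p$ gives $(\kappa+1)(p-s)\le p$. We can therefore split $[p]$ into groups $\Gamma_0,\dots,\Gamma_\kappa$ with $|\Gamma_j|\ge p-s$, allowing empty groups when $p\le s$. Set $w_i=z_j$ for $i\in\Gamma_j$. Each $z_j$ misses at most $s$ of the cosets, so the set is confusable. By Lemma 1(c), the system is not $s$-secure. ∎

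**Corollary 1.** *Let $A$ be invertible and $1\le\kappa<\infty$. The least number $p^*$ of sensors for which some $C$ makes the system $s$-secure satisfies*
$$
s+\lfloor s/\kappa\rfloor+1\le p^*\le s+\lceil s/\kappa\rceil+g.
$$
*If $g=1$, then $p^*=s+\lfloor s/\kappa\rfloor+1$.*

*Proof.* The two bounds are the converse and case (d) of Theorem 1. If $g=1$ and $p=s+\lfloor s/\kappa\rfloor+1$, Proposition 2 provides a matrix $C$ with $d=p$, and case (c) applies. ∎

A CBF gives $\kappa\ge1$, as shown below. Case (a) therefore contains [1, Theorem 1], without its sparse observability assumption. The gain in redundancy comes from cases (b)–(d). For example, if $g=1$, $\kappa\ge2$, and $s\ge3$, safety is achievable with a strict majority of the sensors attacked.

### C. Polyhedral safe sets and online safe control

In this subsection, $\mathcal C=\{x:h(x)=Hx+q\ge0\}$ and $h$ is a CBF. Define the cone
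$$
\mathcal K=\{\lambda\ge0:\lambda^\top HB=0\}.
$$
Let $\mathcal E$ contain one generator of each extreme ray of $\mathcal K$. Since $\mathcal K$ is cut out of the orthant by $m$ equations, each generator has at most $m+1$ nonzero entries. Let $T$ be the union of their supports.

By Farkas' lemma, for every real vector $\beta$,
$$
\exists u:\ HBu+\beta\ge0\iff\lambda^\top\beta\ge0\ \ \forall\lambda\in\mathcal E.\tag{7}
$$
Taking $\beta_j=0$ on $T$ and $\beta_j=-1$ elsewhere gives an input $\bar u$ with
$$
HB\bar u\ge0,\qquad H_jB\bar u\ge1\quad\text{for }j\notin T.\tag{8}
$$

**Lemma 3.** *Let $\mathfrak F$ be a family of subsets of $\mathbb R^n$ that is closed under taking subsets, positive scaling, and the maps $\mathcal Z\mapsto A\mathcal Z+Bu$. All its members are jointly safe if and only if:*

*(i) $H_TA^\tau(z-z')\to0$ whenever $\{z,z'\}\in\mathfrak F$;*

*(ii) every $\mathcal Z\in\mathfrak F$ with $\mathcal Z\subseteq\mathcal C$ admits an input $u$ with $A\mathcal Z+Bu\subseteq\mathcal C$.*

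*Proof. Necessity:* Condition (ii) is immediate. For (i), let $j\in T$ and choose $\lambda\in\mathcal E$ with $\lambda_j>0$. Multiplying the CBF inequality by $\lambda^\top$ gives
$$
\lambda^\top H\big(A-(1-\gamma)I\big)x+\gamma\lambda^\top q\ge0\qquad\forall x\in\mathbb R^n.
$$
Hence $\lambda^\top HA=(1-\gamma)\lambda^\top H$. It follows that $\lambda^\top h(\xi(\tau))\to\lambda^\top q$ along every trajectory, whatever the input.

If $\xi$ respects $\mathcal C$, every entry of $h(\xi(\tau))$ has nonnegative lower limit. Therefore
$$
0\le\liminf_\tau h_j(\xi(\tau))\le\limsup_\tau h_j(\xi(\tau))\le\lambda^\top q/\lambda_j.
$$
Apply this to the jointly safe pair $\{\alpha z,\alpha z'\}$. We obtain $\alpha\limsup_\tau|H_jA^\tau(z-z')|\le\lambda^\top q/\lambda_j$ for every $\alpha>0$, which proves (i).

*Sufficiency:* Fix $\mathcal Z\in\mathfrak F$ and $z_0\in\mathcal Z$, and write $\xi_z$ for the trajectory from $z\in\mathcal Z$. At each step, choose $u(\tau)$ subject to two requirements.

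- **(F1)** $\xi_z(\tau+1)\in\mathcal C$ for every $z$ with $\xi_z(\tau)\in\mathcal C$. If there is no such $z$, require instead $h(\xi_{z_0}(\tau+1))\ge(1-\gamma)h(\xi_{z_0}(\tau))$.
- **(F2)** $h_j(\xi_z(\tau+1))\ge0$ for all $j\notin T$ and all $z\in\mathcal Z$ with $\|z\|\le\tau$.

Requirement (F1) can be met by (ii) or by the CBF property. By (8), adding a large positive multiple of $\bar u$ preserves (F1) and achieves (F2), which involves only a bounded set of states.

By (F1), a trajectory that reaches $\mathcal C$ stays there. If none ever does, then $h(\xi_{z_0}(\tau))\ge(1-\gamma)^\tau h(z_0)$. In either case, some trajectory satisfies $\liminf_\tau h_j\ge0$ for all $j$. Every other trajectory has the same property, by (i) for $j\in T$ and by (F2) for $j\notin T$.

Finally, Hoffman's bound [19] gives a constant $c$ with $\|x\|_{\mathcal C}\le c\,\|\max(-h(x),0)\|$ for all $x$. Hence every trajectory approaches $\mathcal C$. ∎

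**Theorem 2.** *Let $\mathcal C=\{x:Hx+q\ge0\}$, where $h(x)=Hx+q$ is a CBF.*

*(a) We have $\kappa\in\{1,\dots,m\}\cup\{\infty\}$. If $H_TA^\tau\not\to0$, then $\kappa=1$. Otherwise, $\kappa\ge L$ if and only if*
$$
\sum_{c=1}^k\ \inf_{z\in\mathcal C}\ \sum_{j\in J_c}\lambda_j(H_jAz+q_j)\ge0\tag{9}
$$
*for every $\lambda\in\mathcal E$ and every partition $J_1,\dots,J_k$ of $\operatorname{supp}\lambda$ with $k\le L$. In particular, $\kappa=\infty$ if $T=\emptyset$.*

*(b) For any $C$ and $s\ge1$, the following conditions together imply $s$-security. They are also necessary if $A$ is invertible.*

- ***(S1)*** *$H_TA^\tau v\to0$ whenever $\operatorname{wt}(v)\le2s$.*
- ***(S2)*** *$HAv\ge0$ whenever $\operatorname{wt}(v)\le s$ and $Hv\ge0$.*
- ***(S3)*** *$\sum_{j\in\operatorname{supp}\lambda}\lambda_j(H_jAz_j+q_j)\ge0$ for every $\lambda\in\mathcal E$ and all points $z_j\in\mathcal C$, not necessarily distinct, that form a confusable set.*

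*Proof.* For nonempty $\mathcal Z$, let $\beta_j=\inf_{z\in\mathcal Z}(H_jAz+q_j)$. By (7),
$$
\exists u:\ A\mathcal Z+Bu\subseteq\mathcal C\iff\beta\text{ is finite and }\lambda^\top\beta\ge0\ \ \forall\lambda\in\mathcal E.\tag{10}
$$

(a) Apply Lemma 3 to the sets with at most $L$ points. For $L=1$, condition (i) is trivial and (ii) follows from the CBF property. Thus $\kappa\ge1$. For $L\ge2$, condition (i) says that $H_TA^\tau\to0$.

For a finite set $\mathcal Z$, the value $\lambda^\top\beta$ is the minimum of $\sum_j\lambda_j(H_jAz_j+q_j)$ over all assignments of points $z_j\in\mathcal Z$ to the indices in $\operatorname{supp}\lambda$. Group the indices assigned to the same point, and let the points range over $\mathcal C$. By (10), condition (ii) becomes (9). No partition has more than $m+1$ blocks, so $\kappa\ge m+1$ implies $\kappa=\infty$.

(b) Apply Lemmas 1 and 3 to the family of confusable sets. By (2), condition (i) is (S1). It remains to show that (ii) is equivalent to (S2) and (S3) together.

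Assume (ii). Then (S3) follows from (10). For $v$ as in (S2) and $z\in\mathcal C$, the ray $\{z+\alpha v:\alpha\ge0\}$ lies in $\mathcal C$ and is confusable, with all $w_i=z$. Finiteness of $\beta$ on this ray gives $HAv\ge0$.

Conversely, assume (S2) and (S3), and let $\mathcal Z\subseteq\mathcal C$ be nonempty and confusable. Enlarge it to the union of the polyhedra
$$
\mathcal C\cap\bigcap_{i\in\Gamma}(w_i+\mathcal N_i),\qquad\Gamma\subseteq[p],\ |\Gamma|\ge p-s.
$$
This union is still confusable. Every recession direction $v$ of a nonempty piece satisfies $Hv\ge0$ and $\operatorname{wt}(v)\le s$, so $HAv\ge0$ by (S2). Hence each $\beta_j$ is finite and is attained at some point $z_j$ of the union. These points form a confusable set, so (S3) gives $\lambda^\top\beta\ge0$ for all $\lambda\in\mathcal E$. Now (10) yields (ii). ∎

Condition (S1) is a spectral test on finitely many invariant subspaces. Once the excluded sensors are enumerated, (S2) and (S3) are finite families of linear programs. These families may be exponentially large.

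**Remark 1 (Online filter).** Suppose that $d>s$, and that either $\ell\le\kappa$ or (S1)–(S3) hold. Let $\mathcal Z$ contain one plausible state from each coset of $\mathcal W$ that has one. Then (F1) and (F2) are finitely many linear inequalities in $u(\tau)$. Minimizing $\|u-u_{\rm nom}(\tau)\|^2$ subject to them is a quadratic program. By the proof of Lemma 3, it is feasible at every step and achieves $s$-security.

### D. Safe sets with obstacles

For a polyhedron, a finite capacity is at most $m$. Among sparse obstacles, one input can serve many more states, even when $A$ is unstable.

Let $(A,B)$ be controllable, and let $\nu$ be the least integer with $\operatorname{rank}[B,AB,\dots,A^{\nu-1}B]=n$. Put $c_\nu=(\nu-1)^{\nu-1}/\nu^\nu$, with $c_1=1$.

**Theorem 3.** *Let $(A,B)$ be controllable. Suppose that every translate of some cube $Q$ has at most a fraction $\delta$ of its volume outside $\mathcal C$. If $\ell$ is finite and $\ell\delta<c_\nu$, then some feedback guarantees*
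$$
x(t)\in\mathcal C\qquad\forall t\ge n-1+\nu,
$$
*for all initial states, inputs before time $n-1$, and attacks satisfying Assumption 1. For aligned sensors, it suffices that*
$$
s<(1-\delta/c_\nu)\,d.\tag{11}
$$
*When $\nu=1$, this guarantee implies $s$-security.*

*Proof.* By Lemma 1(a), the plausible states are represented modulo $\mathcal W$ by points $z_1,\dots,z_L$ with $L\le\ell$. We need one input sequence that keeps their trajectories in $\mathcal C$ from step $\nu$ on.

Choose a deadbeat gain $F$ with $(A+BF)^\nu=0$ [20]. Let $\xi$ be the trajectory from $z_1$ under $u(\tau)=F\xi(\tau)+R\,\omega(\tau)$, where $R>0$ and the $\omega(\tau)$ are independent and uniform on $[-1,1]^m$. For $\tau\ge\nu$,
$$
\xi(\tau)=R\sum_{k=0}^{\nu-1}(A+BF)^kB\,\omega(\tau-1-k).\tag{12}
$$
Feedback preserves the $\nu$-step reachable subspace. Hence $\xi(\tau)$ has the law of $R\eta$, for a fixed random vector $\eta$ with a density on $\mathbb R^n$.

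Let $b$ be uniform on $Q$ and independent of $\eta$. Then $\Pr(x+R\eta+b\notin\mathcal C)\le\delta$ for every $x$. Since translation is continuous in $L^1$, the total variation distance between $\eta$ and $\eta+b/R$ tends to zero as $R\to\infty$. Thus
$$
\sup_x\Pr(x+R\eta\notin\mathcal C)\le\delta+o(1).
$$

Let $E_\tau$ be the event that $\xi(\tau)+A^\tau(z_j-z_1)\notin\mathcal C$ for some $j$. Fix $R$ so large that $\Pr(E_\tau)\le\rho$ for all $\tau\ge\nu$, with some $\rho<c_\nu$. Let $P_\tau$ be the probability that none of $E_\nu,\dots,E_\tau$ occurs, with $P_\tau=1$ for $\tau<\nu$. By (12), $E_\tau$ is independent of the family $\{E_\sigma:\nu\le\sigma\le\tau-\nu\}$. Therefore
$$
P_\tau\ge P_{\tau-1}-\rho P_{\tau-\nu}.
$$

If $\nu=1$, this gives $P_\tau>0$ for all $\tau$. If $\nu\ge2$, let $\theta=1-1/\nu$, so that $c_\nu=\theta^{\nu-1}(1-\theta)$. Assume inductively that $P_\sigma\ge\theta P_{\sigma-1}$ for all $\sigma<\tau$. Then $P_{\tau-\nu}\le\theta^{1-\nu}P_{\tau-1}$, and so
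$$
P_\tau\ge(1-\rho\,\theta^{1-\nu})P_{\tau-1}\ge\theta P_{\tau-1}>0.
$$

The sequences $\omega$ that avoid $E_\nu,\dots,E_\tau$ thus form nonempty nested subsets of the compact space $([-1,1]^m)^{\mathbb N}$. These subsets are closed because $\mathcal C$ is closed. Any point of their intersection gives the required deterministic input sequence.

Finally, for aligned sensors, (11) and (4) give $\ell\delta\le d\delta/(d-s)<c_\nu$. ∎

**Remark 2.** The constant $c_1=1$ is optimal. Take $x(\tau+1)=x(\tau)+u(\tau)$ on $\mathbb R$, with obstacles $(k,k+\delta)$, $k\in\mathbb Z$, and $0<\delta<1$. Use $p\ge2$ sensors measuring $x$, and let $s=p-1$. Condition (11) reads $\delta<1/p$. If $\delta>1/p$, every translate of the confusable set $\{0,1/p,\dots,(p-1)/p\}$ has a point at distance at least $(\delta-1/p)/2$ from $\mathcal C$. The system is then not $s$-secure.

Theorem 3 concerns the discrete-time states only, and its inputs may be large.

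## IV. Simplex and 2D-Vehicle Examples

*Every finite positive capacity occurs.* Let $m\ge2$, and identify the state and input spaces with $\{x\in\mathbb R^{m+1}:\sum_jx_j=0\}$. For a permutation matrix $\Pi$ and $a>0$, consider
$$
x(\tau+1)=-a\Pi x(\tau)+u(\tau),\qquad\mathcal C=\{x:x_j\ge-1\ \ \forall j\}.
$$
The map $h(x)=x+\mathbf 1$ is a CBF, since the input can place the next state at $(1-\gamma)x$. Here $\mathcal W=\{0\}$ and $\mathcal E=\{\mathbf 1\}$.

A block $J$ contributes $|J|-a(m+1-|J|)$ to (9). A partition into $k$ blocks therefore gives $(m+1)(1-a(k-1))$. By Theorem 2,
$$
\kappa=\begin{cases}1,&a\ge1,\\ \lfloor1/a\rfloor+1,&1/m<a<1,\\ \infty,&a\le1/m.\end{cases}
$$

*A majority of attacked sensors.* Let $\Pi$ be the cyclic shift. Then $A$ is invertible and has distinct eigenvalues. Any single coordinate makes the system observable, so $p$ coordinate sensors give $d=p$. For the triangle $m=2$ with $a=3/4$, we have $\kappa=2$. Against $s=3$ attacks, five coordinate sensors suffice, and no four sensors do. Theorem 1 of [1] requires seven.

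*Alignment cannot be dropped.* Let $\Pi=I$ and $1/m<a<1$, and measure each of the $m+1$ coordinates with $s$ sensors. The sparsest nonzero states have two nonzero coordinates, so $d=2s>s+\lfloor s/\kappa\rfloor$.

Assign the coset $\{x:x_j=-1\}$ to each sensor on coordinate $j$. Every vertex of $\mathcal C$ misses exactly $s$ cosets, so the vertices are confusable. Keeping them all in $\mathcal C$ would require $u_j\ge am-1>0$ for every $j$, which contradicts $\sum_ju_j=0$. The system is therefore not $s$-secure. Thus, for each finite $\kappa\ge2$, the bound in Theorem 1(a) cannot be lowered without a further hypothesis.

*The 2D vehicle.* The vehicle in [1, Section IV] has two sensors for each position and each velocity, which gives $d=2$ with $\mathcal W=\{0\}$. Its offline guarantee in [1], for $s=1$, covers only velocity constraints. Consider instead the walls $x_1\le4$ and $x_3\le4$ on the two positions. After zero-order-hold discretization, $HB$ is a negative multiple of the identity. Hence $h$ is a CBF, $T=\emptyset$, and $\kappa=\infty$. By Theorem 1(b), the same sensors make the vehicle $1$-secure for these position constraints.

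## V. Conclusions

We have shown that the sensor redundancy needed for safety depends on how many states one input sequence can serve. If $A$ is invertible, its eigenvalues have geometric multiplicity one, and $1\le\kappa<\infty$, then exactly $s+\lfloor s/\kappa\rfloor+1$ sensors are needed. For other invertible $A$, the minimum exceeds this number by at most $g$. For polyhedra defined by a CBF, we have computed $\kappa$ and, for invertible $A$, characterized $s$-security for every sensor matrix. All results assume exact dynamics, exact intact sensors, and a fixed attacked set. Robustness to noise and the exact sensor count for $g>1$ are not settled here.
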